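# Star Sets as Counterexamples: Exact Learning of Deep ReLU Networks with Polynomially Many Equivalence Checks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When an equivalence check between two neural networks (NNs) fails, the counterexample can be used to retrain one of them. Geometric path enumeration can return a whole polytope instead of a point, and Teuber et al. suggested that this might help retraining. We bound the number of checks needed for ReLU NNs with arbitrary real weights on a box. We count checks and do not bound the learner's running time.

We prove four results. First, with adversarial point counterexamples no finite bound exists, even for two hidden neurons. Second, suppose that the verifier returns any linear region of the reference NN that contains an error, together with its affine map. Then $\mathcal O(W\min\{N,\,Ld\log(2N/d)\})$ checks suffice to learn the reference exactly, for every known architecture with $W$ parameters, $N$ neurons, $L$ hidden layers and $d$ inputs. The learner submits ReLU NNs of polynomial size and assumes nothing about the weights. The same bound holds for top-1 equivalence with polytopes that carry only class labels. Third, we give a worst-case lower bound that matches up to a constant factor for each fixed $L\ge4$, when $d\ge3$ and $N/d$ is large enough. Finally, with suitably aligned simplices as counterexamples, exact compression into a given architecture takes polynomially many checks in the size of that architecture, however large the reference is.

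## I. Introduction

NNs are often compressed or retrained before they are deployed, and equivalence verification is used to certify that their behavior has been preserved [1]–[4]. A failed check produces a counterexample. The natural response is to retrain on it and check again. Each check is expensive, since $\epsilon$-equivalence is coNP-complete [1], so one wants to know how many rounds this loop takes.

Teuber et al. [1] extended Geometric Path Enumeration (GPE) [5] to pairs of NNs and found it particularly good at producing counterexamples. They proposed retraining as an application and noted that GPE could supply polytopes instead of single inputs. Their algorithm has a feature that matters here: it propagates a star set through the reference NN *before* the second NN splits it any further. When it finds an error, it has therefore already computed an entire linear region of the reference.

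We study what these regions are worth to a learner. One bound is immediate: a learner that stays consistent with all earlier answers never receives the same region twice. However, there can be exponentially many regions. We are not aware of an earlier polynomial bound for deep NNs that holds without assumptions on the precision or genericity of the weights.

### A. Contribution

For an architecture with $W$ parameters, $N$ neurons, $L$ hidden layers and $d$ inputs, put
$$\Lambda=\min\{N,\ Ld\log(2N/d)\}.$$
GPE produces at most $2^{\mathcal O(\Lambda)}$ regions for such an NN. All our results concern a box of inputs and deterministic learners with unrestricted computation.

- **(C1)** We observe that adversarial point counterexamples admit no finite bound on the number of rounds (Theorem 1).
- **(C2)** We prove that $\mathcal O(W\Lambda)$ star sets of the reference suffice to learn any NN of a known architecture, for exact, $\epsilon$- and top-1 equivalence (Theorem 2). This is our main result. The weights are arbitrary reals, the verifier is adversarial, and the submitted NNs have $\mathcal O(\Lambda^2N)$ neurons.
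- **(C3)** For $L\ge4$, $d\ge3$ and $CLd\le N\le W\le N^2$, with $C$ an absolute constant, we construct an architecture that requires $\Omega(WLd\log(N/(Ld)))$ rounds (Theorem 4). In terms of $W$ and $N$ alone, the worst-case number of rounds is thus $\Theta(WN)$.
- **(C4)** If the verifier returns simplices aligned with the kinks of the reference function, then $\mathcal O(d^2W\Lambda)$ rounds suffice to find an exactly equivalent NN in a given architecture, or to show that there is none (Theorem 5). This bound does not depend on the size of the reference.

The idea behind (C2) is that a point may tell the learner only an *inequality* on the weights, and inequalities can be refined forever. A vertex of a region yields *equations*. Either the vertex moves as the remaining parameters vary, and seeing it lowers a dimension, or it stays fixed, and the region can be predicted by a finite vote.

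### B. Overview

Section II introduces the model, earlier work and the tools we cite. Section III treats point counterexamples. Section IV presents the learner and proves the main result, and Section V gives the lower bound. Section VI turns to compression. A counting lemma is proved in the Appendix.

## II. Preliminaries & Related Work

### A. Feed-Forward NNs

An *architecture* $\mathcal A$ is a layered graph with $d$ inputs, $L\ge1$ hidden ReLU layers and an affine output layer. Consecutive layers need not be fully connected. The number $N$ counts all neurons, including inputs and outputs, and $W$ counts weights and biases. A vector $\theta\in\mathbb R^W$ defines a function $g_\theta$, which we consider on a compact, full-dimensional box $\mathcal I\subseteq\mathbb R^d$. Logarithms are binary unless marked otherwise. We often use
$$\log N\le d\log(2N/d)\le2\Lambda. \tag{1}$$

The *pattern* of an input is the 0/1 vector $s$ that marks the hidden neurons with positive pre-activation. We say that $\theta$ *attains* $s$ if some $x\in\mathcal I$ has pattern $s$.

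Replace the ReLU at each neuron $\nu$ by multiplication with $s_\nu$. The pre-activations become affine forms $z^s_\nu(x)$, and the output becomes an affine map $A^s(x)$. Their coefficients are polynomials in $\theta$ of degree at most $L+1$, and $z^s_\nu$ depends only on the entries of $s$ in earlier layers. By induction over the layers, $x$ has pattern $s$ if and only if $z^s_\nu(x)>0$ holds exactly when $s_\nu=1$. In that case the $z^s_\nu(x)$ are the true pre-activations and $g_\theta(x)=A^s(x)$.

The *rows* of $s$ are the constant $1$, the $2d$ affine forms whose nonnegativity defines $\mathcal I$, and the forms $z^s_\nu$. Their coefficient matrix has full column rank $d+1$ for every $\theta$.

### B. NN Equivalence and Geometric Path Enumeration

A reference NN $\mathcal R$ and a test NN $\mathcal T$ are *$\epsilon$-equivalent* if $\|g_{\mathcal R}(x)-g_{\mathcal T}(x)\|_\infty<\epsilon$ on $\mathcal I$. They are *top-1 equivalent* if their sets of maximal outputs (argmax sets) agree on $\mathcal I$ [1], [2]. They are *exactly equivalent* if $g_{\mathcal R}=g_{\mathcal T}$ on $\mathcal I$.

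Exact GPE on $\mathcal R$ produces star sets $\langle c_{\mathcal R},G_{\mathcal R},P_{\mathcal R}\rangle$. The polytopes $P_{\mathcal R}$ cover $\mathcal I$, and $g_{\mathcal R}(x)=c_{\mathcal R}+G_{\mathcal R}x$ on $P_{\mathcal R}$. We keep only the geometric content of a star set. In particular, the learner is told neither the pattern nor which neuron caused which facet.

**Definition 1 (Cell).** Two points of $\mathcal I$ lie in the same *cell* of $\mathcal R$ if they give the same signs in $\{-,0,+\}$ to all pre-activations and to the forms defining $\mathcal I$. For top-1 equivalence they must also have the same argmax set.

A cell is the relative interior of a polytope. For exact and $\epsilon$-equivalence, every $P_{\mathcal R}$ is the closure of a cell. For top-1 equivalence, the closure of a cell is a face of the part of some $P_{\mathcal R}$ on which a given output is maximal.

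**Definition 2 (Answer).** An *answer* is a finite nonempty set $\pi$ of labelled points $(v,y)$ with $v\in\mathcal I$.

- For exact and $\epsilon$-equivalence, the labels are output vectors. An NN *fits* $\pi$ if its graph contains the convex hull of $\pi$.
- For top-1 equivalence, all labels equal the indicator vector of one set $J$. An NN *fits* $\pi$ if its argmax set is $J$ throughout the relative interior of the convex hull of the points $v$.

A *star set answer* of $\mathcal R$ consists of the vertices of the closure of a cell, labelled by $g_{\mathcal R}$ or by the argmax set of the cell, respectively.

Learning proceeds in *rounds*. The learner knows $\mathcal A$ and $\mathcal I$ and submits an NN $\mathcal T$. The verifier accepts if $\mathcal R$ and $\mathcal T$ are equivalent. Otherwise it returns a star set answer of $\mathcal R$, of its own choice, that $\mathcal T$ does not fit. The cell of any violating input provides one.

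### C. Learning from Counterexamples

With points in place of star sets, this is Angluin's model of equivalence queries [6], whose complexity Littlestone characterized [7]. A finite class $H$ is learned in $\mathcal O(\log|H|)$ rounds by majority vote. For NNs with $b$-bit parameters this gives $\mathcal O(Wb)$ rounds. Geometric classes are usually studied over a finite grid, as in the work of Maass and Turán [8]. Replacing the full vote by a small sampled committee goes back to Bshouty et al. [9], see also Hanneke et al. [10], and we use this device. Chase and Freitag [11] related finite Littlestone dimension to model-theoretic stability. Their examples include families defined by polynomial equations, whereas ordered families such as thresholds are unstable. Our learner exploits this distinction quantitatively.

Boetius et al. [12] study the termination of NN repair with point counterexamples. Work on model extraction recovers weights from values or gradients under non-degeneracy assumptions [13]–[15]. Chen et al. [16] avoid such assumptions for one hidden layer and learn approximately under a Gaussian distribution. These extraction results aim at efficient algorithms and use different queries, so they are not comparable with ours.

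For learning from random examples, bounds without a precision parameter are classical. The VC dimension of ReLU NNs is $\mathcal O(WN)$, and this is tight in the worst case [17], [18]. Our results give the same order for exact learning against an adversary. We borrow layer-by-layer counting and digit extraction from that literature.

### D. Algebraic Tools

We use four published facts, with $\Delta\ge1$ throughout.

- **(F1)** Any $m\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables take at most $(8e\Delta m/D)^D$ sign vectors in $\{-,0,+\}^m$ [19], [17].
- **(F2)** The common zero set in $\mathbb R^D$ of polynomials of degree at most $\Delta$ has at most $(2\Delta)^D$ connected components [20].
- **(F3)** Let $Z\subseteq\mathbb C^D$ be an irreducible variety, and let $p$ have degree at most $\Delta$ and not vanish identically on $Z$. The irreducible components of $Z\cap\{p=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\Delta\deg Z$ (Bézout's inequality [21]).
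- **(F4)** For a real matrix $B$ of full column rank, the signs of its maximal minors determine the set of sign vectors of $Bx$ [22, Ch. 3].

Fact (F4) applies to lists of affine forms that contain the constant $1$, by homogenization. Applying (F1) layer by layer shows that one $\theta$ attains at most
$$\min\{2^N,(8eN/d)^{dL}\}=2^{\mathcal O(\Lambda)} \tag{2}$$
patterns.

## III. The Limits of Point Counterexamples

We begin with the standard threshold argument [7], in a form that applies to NNs.

**Theorem 1 (Points do not suffice).** *Consider NNs on $[0,1]$ with two hidden neurons, and exact, top-1 or $\epsilon$-equivalence with $\epsilon\le\frac12$. For every deterministic learner and every $k$, there are a reference NN and a choice of point counterexamples that make the first $k$ checks fail. This holds even if each point comes with the value, derivative and pattern of the reference.*

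*Proof.* Consider the ramps $\operatorname{ReLU}(\kappa(x-a))-\operatorname{ReLU}(\kappa(x-a)-1)$ with $\kappa>0$. For top-1 equivalence, add a second output equal to $\frac12$.

The verifier maintains an open interval, initially $(0,1)$, and returns its midpoint $x$. At least one of the reference values $0$ and $1$ makes $x$ a counterexample. The verifier picks such a value, and keeps the right half of the interval for $0$ and the left half for $1$. After $k$ rounds, any ramp whose sloped part lies inside the remaining interval agrees with all reported values. At each reported point its derivative is $0$, and its pattern is $(0,0)$ or $(1,1)$ according to the value. ∎

## IV. Learning from Star Sets

**Theorem 2 (Star sets suffice).** *Fix an architecture $\mathcal A$, a box $\mathcal I$, and exact, $\epsilon$- or top-1 equivalence. There is a deterministic learner that is accepted within $\mathcal O(W\Lambda)$ rounds, for every reference NN of architecture $\mathcal A$ with real parameters and every choice of star set answers. Each NN it submits is a ReLU NN with $\mathcal O(\Lambda^2N)$ neurons.*

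We first give a learner for any family of answers that depend rationally on $\theta$. We then show that star sets form such a family.

### A. Aggregates and Templates

Let $g^1,\dots,g^m$ be NNs of architecture $\mathcal A$, with $m$ odd. For exact and $\epsilon$-equivalence, their *aggregate* is their coordinate-wise median. For top-1 equivalence, its output $j$ is the median over $k$ of $g^k_j-\max_i g^k_i$.

In both cases, **if more than half of the members fit an answer, so does the aggregate**. In the first case, a value taken by a majority is the median. In the second, if a majority has argmax set $J$ at $x$, then output $j$ of the aggregate is zero for $j\in J$ and negative otherwise.

The identity and the minimum and maximum of two numbers take a constant number of ReLUs. Computing the maxima by a tournament and the medians by a sorting network of quadratic size gives a ReLU NN with $\mathcal O(m^2N+mN\log N)$ neurons.

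**Definition 3 (Template system).** A *$(K,M,\Delta)$-template system* partitions $\mathbb R^W$ into at most $K$ nonempty *types* and gives each type at most $M$ *templates*. A template is a list of at most $M$ labelled points. Each coordinate, including those of the labels, is a quotient $p/q$ of real polynomials in $\theta$ of degree at most $\Delta$, where $q$ has no zero on the type.

Evaluating a template at a point $\theta$ of its type gives a set of labelled points, called an *instance at $\theta$*. Every instance at $\theta$ must be an answer that $g_\theta$ fits.

### B. Voting over Varieties

The learner maintains a list of *candidates*, with repetitions allowed. A candidate is a pair $(\tau,Z)$ of a type and an irreducible variety $Z\subseteq\mathbb C^W$, together with a chosen *representative* in $\tau\cap Z$. Its *weight* is
$$\deg(Z)\,\Gamma^{\dim Z},\qquad \Gamma=2M^2\Delta .$$

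A coordinate $p/q$ of a template of $\tau$ is *frozen* if $p-cq$ vanishes on $Z$ for some real $c$. A template is frozen if all its coordinates are. It then has the same instance at every point of $\tau\cap Z$, and we say that the candidate *supports* this instance. The representative fits every answer that its candidate supports. An answer is *heavy* if its supporters hold at least $\frac23$ of the total weight.

> **Algorithm 1: Learning from a template system**
>
> Start with one candidate $(\tau,\mathbb C^W)$ for each type $\tau$. Let $m$ be the least odd integer above $18\ln(3M/2)$.
>
> While the list is not empty:
>
> 1. Choose $m$ candidates, with repetition, such that every heavy answer is supported by more than half of them.
> 2. Submit the aggregate of their representatives. Stop if it is accepted. Otherwise receive an answer $\pi$.
> 3. Remove every candidate $(\tau,Z)$ that does not support $\pi$, and replace it as follows. In each non-frozen template of $\tau$, pick one non-frozen coordinate $p/q$. For each labelled point of $\pi$, let $c$ be its coordinate in the same position. Add $(\tau,Z')$ for every irreducible component $Z'$ of $Z\cap\{p=cq\}$ that meets $\tau$.
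>
> Report failure.

**Theorem 3 (Voting).** *Suppose that every returned answer has at most $M$ points and is not fit by the NN just submitted. Then Algorithm 1 runs for at most*
$$1+\log_{6/5}\!\big(K\,(2M^2\Delta)^W\big)$$
*rounds. If all answers are instances at a common $\theta^*$, it does not report failure.*

*Proof.* **Step 1 is possible.** Each candidate supports at most $M$ answers, so at most $3M/2$ answers are heavy. Draw $m$ candidates independently, with probability proportional to weight. By Hoeffding's inequality, a fixed heavy answer is supported by at most half of them with probability at most $e^{-m/18}<2/(3M)$. Hence a suitable choice exists.

**The weight decreases.** The aggregate fits every heavy answer, so $\pi$ is not heavy. Step 3 therefore replaces candidates holding more than a third of the weight.

For one such candidate it uses at most $M^2$ polynomials $p-cq$. None vanishes identically on $Z$, because $p/q$ is not frozen. By (F3), the replacements have total weight at most
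$$M^2\Delta\deg(Z)\,\Gamma^{\dim Z-1}=\tfrac12\deg(Z)\,\Gamma^{\dim Z}.$$
So each failed check multiplies the total weight by at most $\frac23+\frac16=\frac56$. The initial weight is at most $K\Gamma^W$, and a nonempty list has weight at least $1$. This proves the bound on the number of rounds.

**The target survives.** We show that some candidate always has $\theta^*\in\tau\cap Z$. This holds initially. Suppose such a candidate is replaced after the answer $\pi$. By assumption, $\pi$ is the instance at $\theta^*$ of a template of $\tau$. This template is not frozen, since otherwise the candidate would support $\pi$.

Step 3 thus picks one of its coordinates $p/q$. The template point containing that coordinate evaluates at $\theta^*$ to a point of $\pi$. Hence $p(\theta^*)=c\,q(\theta^*)$ for one of the values $c$ used. Some component $Z'$ contains $\theta^*$, and $(\tau,Z')$ is added. ∎

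### C. Templates for Star Sets

It remains to construct a small template system. Recording signs of polynomials for all $2^N$ patterns would be enough for the bound $\mathcal O(WN)$. To obtain $\mathcal O(W\Lambda)$ we record them only for attained patterns.

**Lemma 1 (Counting types).** *Assign to every $k$-tuple of patterns a set of at most $E$ polynomials in $\theta$ of degree at most $\Delta$. Assume that this set contains the maximal minors of the rows of each pattern in the tuple. Let the type of $\theta$ record the patterns it attains and the signs of all polynomials assigned to tuples of these patterns. Then the number of types is at most*
$$2^{\mathcal O(kW\Lambda)}\,(10E\Delta)^W.$$

The proof is in the Appendix. Its idea is that each type can be identified by only $W$ of its polynomials, and that few choices of $W$ patterns are attained simultaneously.

*Proof of Theorem 2.* For exact and $\epsilon$-equivalence, associate with each pattern $s$ the list of its rows. For top-1 equivalence, associate with $s$ one list for each output $j$, consisting of the rows and the forms $A^s_j-A^s_i$ for $i\ne j$. Each list has at most $2N$ forms.

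Assign to $s$ all maximal minors of its lists. By (1) there are at most $N\binom{2N}{d+1}=2^{\mathcal O(\Lambda)}$ of them. Their degree is at most $\Delta=(d+1)(L+1)$. Lemma 1 with $k=1$ gives $K=2^{\mathcal O(W\Lambda)}$ types.

Fix a type. Call a sign vector $\sigma$ of a list of $s$ *compatible* if the box forms and output differences are nonnegative and the $z^s_\nu$ are positive exactly where $s_\nu=1$. By Section II-A, the cells of $g_\theta$ are precisely the nonempty solution sets of compatible sign vectors, over all attained patterns and their lists. By (F4), the type determines which of these sets are nonempty. By (1), (2) and (F1), there are at most
$$2^{\mathcal O(\Lambda)}\cdot N\cdot(16eN/d)^d=2^{\mathcal O(\Lambda)}$$
of them. We build one template for each.

The closure of the cell of $\sigma$ consists of the points where each form is zero or has the sign prescribed by $\sigma$. Its vertices are the points of the closure at which $d$ forms with independent linear parts vanish. The determinant of these linear parts is, up to sign, a maximal minor that includes the constant row. The value of any other form at their common zero is, up to a fixed sign, another maximal minor divided by this determinant. The type therefore determines which $d$-subsets give vertices.

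For each such subset, Cramer's rule expresses the vertex $v(\theta)$ by quotients whose denominator is that determinant. The label is $A^s(v(\theta))$, or the indicator vector of the argmax set given by $\sigma$. All degrees are at most $\Delta$. These at most $\binom{2N}{d}=2^{\mathcal O(\Lambda)}$ labelled points form the template.

The instances at $\theta$ are exactly the star set answers of $g_\theta$, and $g_\theta$ fits them. We thus have a template system with $\log K=\mathcal O(W\Lambda)$ and $\log M,\log\Delta=\mathcal O(\Lambda)$. By Theorem 3, Algorithm 1 is accepted within $\mathcal O(W\Lambda)$ rounds. Its aggregates have $m=\mathcal O(\Lambda)$ members and hence $\mathcal O(\Lambda^2N)$ neurons. ∎

The argument needs no complete verifier. Suppose the learner predicts the exact output of the reference on an arbitrary stream of inputs, and after each mistake sees the star set answer of that input's cell. Theorem 3 applies unchanged, so it makes $\mathcal O(W\Lambda)$ mistakes in total.

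### D. Limitations of the Approach

Theorem 2 bounds rounds, and Algorithm 1 is not a practical training method. A polynomial-time learner should not be expected. An NN can evaluate a Boolean circuit on saturated inputs, where a cell reveals only one output bit, and circuits cannot be learned efficiently if pseudorandom functions exist [6], [23].

The theorem removes the dependence on precision. For parameters known to have $b\ll\Lambda$ bits, the classical bound $\mathcal O(Wb)$ is smaller.

The submitted NNs are larger than $\mathcal A$. For exact and top-1 equivalence, the learner can afterwards replace the accepted NN by an equivalent member of $\mathcal A$ without further checks.

Finally, the verifier must report the predicate $P_{\mathcal R}$. The algorithm of [1] computes it and then overwrites it by the smaller predicate $P_{\mathcal T}$, so it only has to keep a copy. We prove no bound for a verifier that reports $P_{\mathcal T}$ alone.

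## V. A Lower Bound for Star Sets

**Theorem 4 (Lower bound).** *There is a constant $C$ with the following property. Let $L\ge4$, $d\ge3$ and $CLd\le N\le W\le N^2$. There is an architecture with $d$ inputs and at most $L$ hidden layers, $N$ neurons and $W$ parameters for which every deterministic learner needs*
$$\Omega\!\left(WLd\log\frac{N}{Ld}\right)$$
*rounds on $[0,1]^d$ in the worst case. This holds for exact equivalence, top-1 equivalence and $\epsilon$-equivalence with $\epsilon\le\frac12$, however large the submitted NNs are.*

This matches Theorem 2 up to a constant factor when $L$ is fixed, when $L\le\sqrt{N/d}$, and when $Ld=\Theta(N)$. In the last case both bounds are $\Theta(WN)$.

*Proof.* Put $h=\lfloor L/2\rfloor-1$. Let $r\ge2$ be a power of two and $n\ge1$ an integer, both chosen below, and put $S=r^{h(d-2)}$. With $\kappa=2\max\{r^h,n\}$, the function
$$\operatorname{step}(t)=\operatorname{ReLU}(\kappa t+1)-\operatorname{ReLU}(\kappa t)$$
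is $1$ for $t\ge0$ and $0$ for $t\le-1/\kappa$.

**The decoder.** The first $2h$ hidden layers are the same in all references that we use. For each of the first $d-2$ inputs $u$, start with $a=0$ and repeat $h$ times:
$$\delta=\sum_{k=1}^{r-1}\operatorname{step}\!\left(u-\tfrac kr\right),\qquad u\leftarrow\operatorname{ReLU}(ru-\delta),\qquad a\leftarrow\operatorname{ReLU}(ra+\delta).$$
One repetition takes two layers and $\mathcal O(r)$ neurons and parameters. If initially $r^hu\in[c,c+\frac12]$ for an integer $0\le c<r^h$, then $\delta$ runs through the base-$r$ digits of $c$, and finally $a=c$. We read the $d-2$ results as the base-$r^h$ digits of an integer $B\in\{0,\dots,S-1\}$.

The other two inputs are carried along. The last two decoder layers turn one of them, $u$, into
$$e_i=\operatorname{step}\!\left(u-\tfrac{i-1}n\right)-\operatorname{step}\!\left(u-\tfrac in\right),\qquad i=1,\dots,n,$$
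and the other into $f_1,\dots,f_n$ in the same way. For every triple $(i,j,B)$ there is thus a full-dimensional box on which the decoder outputs the $i$th unit vector, the $j$th unit vector and the digits of $B$.

**The table.** The unknown parameters are integers $t_{ij}\in\{0,\dots,S-1\}$. Two more hidden layers compute
$$y_j=\operatorname{ReLU}\Big(\sum_i t_{ij}e_i-S(1-f_j)\Big)$$
and the output
$$\operatorname{ReLU}\Big(\sum_j y_j-B\Big)-\operatorname{ReLU}\Big(\sum_j y_j-B-1\Big).$$
For top-1 equivalence we add a second output equal to $\frac12$. On the box of $(i,j,B)$, the first output is $1$ if $t_{ij}>B$ and $0$ otherwise.

This box meets some cell of the decoder in a set with nonempty interior. The decoder is affine on that cell, so its outputs are constant on all of it. All later neurons are then constant there. Hence the cell is a cell of the whole NN for every table, and its answer depends only on whether $t_{ij}>B$.

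**The adversary.** The verifier keeps an interval of possible values for each $t_{ij}$. Given $\mathcal T$, it picks an interval with more than one element and the value $B$ that halves it. At a point in the cell of $(i,j,B)$, at least one of the reference values $0$ and $1$ violates equivalence. The verifier returns the cell with that value and keeps the corresponding half. It can do so for $n^2\log S$ rounds, and the remaining table agrees with all its answers.

**The size.** For an absolute constant $c_0\ge1$, the architecture has at most $c_0(hdr+n)$ neurons and $c_0(hdr+n^2)$ parameters. Let $r$ be the largest power of two not exceeding $N/(2c_0hd)$, and let $n=\lfloor\sqrt W/(2c_0)\rfloor$. Since $N\le W\le N^2$, the size limits hold. For $C$ large enough, $r\ge\sqrt{N/(Ld)}\ge2$ and $n=\Omega(\sqrt W)$. As $h(d-2)=\Omega(Ld)$, the number $n^2\log S$ has the claimed order. ∎

The same NNs show that retraining to mere consistency can be exponentially slower than voting. Let the true value be $t_{11}=0$, and let the learner know all other parameters and try $t_{11}=S-1,S-2,\dots$ in turn. The verifier answers the guess $t\ge1$ with the cell of $(1,1,t-1)$. Every guess fits all earlier answers, yet $S-1$ checks fail.

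## VI. Compressing Reference NNs of Any Size

In compression, $\mathcal R$ may be far larger than the target architecture $\mathcal A$. Many facets of its star sets may then separate regions with the same affine map. To obtain a bound independent of $\mathcal R$, we let the verifier discard such facets.

A hyperplane $H$ is a *kink hyperplane* if there is a ball in $\mathcal I$, centered on $H$, on whose two halves $g_{\mathcal R}$ is given by two different affine maps. This notion depends only on the function $g_{\mathcal R}$. One GPE pass over $\mathcal R$ lists these hyperplanes. They are the affine hulls of the $(d-1)$-dimensional intersections of full-dimensional output polytopes with different maps.

**Definition 4 (Aligned answer).** An answer is *aligned* if $\mathcal R$ fits it, it has at most $d+1$ points, and each point is the unique intersection of $d$ hyperplanes that are kink hyperplanes or bound $\mathcal I$.

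If $\mathcal T$ is not exactly equivalent to $\mathcal R$, there is an aligned answer that $\mathcal T$ does not fit. To see this, cut $\mathcal I$ along all kink hyperplanes. A generic segment inside one of the resulting polytopes crosses no change of affine map, so $g_{\mathcal R}$ is affine on that polytope. By Carathéodory's theorem, a violating input lies in the convex hull of at most $d+1$ vertices of such a polytope.

**Theorem 5 (Exact compression).** *Let $\mathcal A$ be an architecture, and let $\mathcal R$ be a ReLU NN of any size with the same numbers of inputs and outputs. Suppose the verifier decides exact equivalence on $\mathcal I$ and, on failure, returns any aligned answer that the submitted NN does not fit. There is a deterministic learner, knowing only $\mathcal A$ and $\mathcal I$, that within $\mathcal O(d^2W\Lambda)$ rounds finds an NN of architecture $\mathcal A$ exactly equivalent to $\mathcal R$, or correctly reports that there is none. Here $W$ and $\Lambda$ belong to $\mathcal A$, and the submitted NNs have size polynomial in that of $\mathcal A$.*

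*Proof.* We construct a template system for $\mathcal A$.

**Templates.** A *point description* consists of $d$ rows, each taken from some pattern, and one further pattern $s'$. Let $D(\theta)$ be the determinant of the linear parts of the rows. Where $D\ne0$, the description defines their common zero $v(\theta)$ and the label $y(\theta)=A^{s'}(v(\theta))$.

Consider a tuple of $d+1$ descriptions, with determinants $D_i$ and labelled points $(v_i,y_i)$. Call it *valid* at $\theta$ if all its patterns are attained, all $D_i$ are nonzero, all $v_i$ lie in $\mathcal I$, and $g_\theta$ fits $\{(v_i,y_i)\}$.

To test validity, take one more pattern $s$ and the following linear forms in $\lambda\in\mathbb R^{d+1}$:

- the coordinates $\lambda_i$;
- the sum $\sum_i\lambda_i\rho(v_i)$, for each row $\rho$ of $s$;
- the coordinates of $\sum_i\lambda_i\big(A^s(v_i)-y_i\big)$.

The sign vectors of these forms show whether all $v_i$ lie in $\mathcal I$. They also show whether some $\lambda\ge0$, $\lambda\ne0$, gives the neuron forms the pattern $s$ while making an output form nonzero. If the $v_i$ lie in $\mathcal I$, then $g_\theta$ fits the points exactly when this happens for no attained $s$.

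The coefficient matrix of the forms has full column rank. Multiplying column $i$ by $D_i^2$ makes its entries polynomials and does not change the set of sign vectors. By (F4), validity is therefore determined by the attained patterns and the signs of the $D_i$ and of the maximal minors of these matrices.

**Counting.** Each such polynomial involves $k=(d+1)^2+1$ patterns. Assign to a $k$-tuple of patterns all these polynomials, over all choices of rows, together with the minors required by Lemma 1. There are at most $(2N)^{d(d+1)}$ choices of rows, and each matrix has at most $4N$ rows. By (1), $E=2^{\mathcal O(d^2\Lambda)}$, and the degrees are polynomial in $N$.

Lemma 1 gives $\log K=\mathcal O(d^2W\Lambda)$. The templates of a type are the tuples that are valid on it. By (2), we can take $M\ge d+1$ with $\log M=\mathcal O(d^2\Lambda)$. By Theorem 3, Algorithm 1 stops within $\mathcal O(d^2W\Lambda)$ rounds, using aggregates of $\mathcal O(d^2\Lambda)$ members.

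**Correctness.** Suppose $g_{\theta^*}=g_{\mathcal R}$ on $\mathcal I$. On a relatively open piece of a kink hyperplane, $g_{\theta^*}$ is not locally affine. This piece is covered by the boundaries of the finitely many full-dimensional cells of $g_{\theta^*}$. Hence the hyperplane is the zero set of a row of a pattern attained by $\theta^*$.

Every point of an aligned answer therefore has a description, with $s'$ its own pattern under $\theta^*$. After repeating points if necessary, the answer is an instance at $\theta^*$. By Theorem 3 the algorithm does not report failure.

Failure thus proves that no equivalent member of $\mathcal A$ exists. If an NN $\mathcal T$ is accepted instead, the learner knows $g_{\mathcal R}=g_{\mathcal T}$ on $\mathcal I$. Without further checks it returns a member of $\mathcal A$ computing this function, or reports that there is none. ∎

## VII. Conclusion and Future Work

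For ReLU NNs with real weights on a box, adversarial point counterexamples admit no finite bound on the number of equivalence checks. With the reference star sets that GPE already computes, $\mathcal O(W\Lambda)$ checks suffice for a computationally unrestricted learner that knows the architecture. The worst case in terms of $W$ and $N$ is $\Theta(WN)$. With aligned simplices, the number of checks for exact compression depends only on the target architecture.

Several questions remain open. We do not know whether polynomially many rounds suffice if every submitted NN must have the architecture $\mathcal A$, or if the verifier reports only the joint predicate $P_{\mathcal T}$. It would also be useful to identify classes of trained NNs for which the vote over varieties can be replaced by an efficient training procedure.

## Appendix

### A. Counting Types

*Proof of Lemma 1.* The perturbation in Step 3 follows the classical proofs of sign-vector bounds [19], [24]. The difference here is that the relevant polynomials depend on $\theta$.

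**Step 1: Jointly attained patterns.** Let $U$ be the number of $W$-tuples of patterns attained by a common $\theta$. We claim that $U=2^{\mathcal O(W\Lambda)}$. The bound $U\le2^{WN}$ settles the case $\Lambda=N$. Otherwise $\Lambda=Ld\log(2N/d)$ and $Ld\le N$.

Regard $\theta$ and $W$ inputs together as $D=W(d+1)$ variables. Let $n_l$ be the width of hidden layer $l$. Once the $W$ patterns are fixed on the earlier layers, the $Wn_l$ pre-activations of layer $l$ are polynomials of degree at most $l+1\le2L$. Pad their number to $Wn_l+D$. By (F1), there are at most $\big(16eL(1+n_l/d)\big)^D$ ways to extend the patterns to layer $l$. Multiplying over the layers and using the inequality of arithmetic and geometric means gives
$$U\le\big(16e(L+N/d)\big)^{DL}\le(32eN/d)^{DL}=2^{\mathcal O(W\Lambda)}.$$

**Step 2: Different types disagree on a shared polynomial.** Let $\mathcal Q_\theta$ be the set of polynomials assigned to tuples of patterns attained by $\theta$. Suppose that $\theta$ and $\theta'$ give the same signs to all of $\mathcal Q_\theta\cap\mathcal Q_{\theta'}$. We show by induction on $l$ that their attained patterns have the same restrictions to the first $l$ layers. For $l=0$ there is nothing to prove.

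Take a common restriction to the first $l-1$ layers. It determines the rows up to layer $l$, including the constant and box rows. The maximal minors of these rows belong to both $\mathcal Q_\theta$ and $\mathcal Q_{\theta'}$. By (F4), the rows take the same sign vectors under $\theta$ and $\theta'$. Hence the restriction has the same attained extensions to layer $l$.

So $\theta$ and $\theta'$ attain the same patterns. It follows that $\mathcal Q_\theta=\mathcal Q_{\theta'}$ and that their types coincide.

**Step 3: Each type is identified by at most $W$ equations.** There are finitely many types and assigned polynomials. Pick a point $\theta_\tau$ in each type $\tau$. For each assigned polynomial $p$, choose $0<a_p<b_p$ with $b_p$ below all nonzero values $|p(\theta_\tau)|$.

The image of $\mathbb R^W$ under any $W+1$ polynomials has measure zero in $\mathbb R^{W+1}$. We can therefore choose these numbers so that at no point do $W+1$ distinct polynomials $p$ each take a value in $\{\pm a_p,\pm b_p\}$.

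Define $X_\tau\subseteq\mathbb R^W$ by imposing, for each $p\in\mathcal Q_{\theta_\tau}$,
$$p\ge b_p,\qquad -a_p\le p\le a_p,\qquad\text{or}\qquad p\le-b_p,$$
according as $p(\theta_\tau)$ is positive, zero or negative. The set $X_\tau$ is closed and contains $\theta_\tau$. By Step 2, the sets $X_\tau$ are pairwise disjoint.

Choose a point of $X_\tau$ at which as many of the defining inequalities as possible are tight. At most $W$ are tight. Consider the solution set of the corresponding equations, and let $Y_\tau$ be its connected component through the chosen point.

The set $Y_\tau\cap X_\tau$ is nonempty and closed in $Y_\tau$. It is also open in $Y_\tau$, because by maximality no further inequality is tight at any of its points. Hence $Y_\tau\subseteq X_\tau$, and distinct types have distinct sets $Y_\tau$.

**Step 4: Counting the sets $Y_\tau$.** Each of the at most $W$ equations comes from a $k$-tuple of patterns attained by $\theta_\tau$. There are at most $U^k$ choices for $W$ such tuples. For each tuple there are at most $4E+1$ ways to choose a polynomial and one of its four values, or to choose no equation. By (F2), each resulting system has at most $(2\Delta)^W$ components. The number of types is thus at most
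$$U^k\,(4E+1)^W(2\Delta)^W\le2^{\mathcal O(kW\Lambda)}(10E\Delta)^W.\qquad ∎$$
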